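# Anchored Projection: How Many Bits Does Exact Nearest Neighbor Search Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A large vector index keeps a short code for each of its $n$ points in memory, uses the codes to select a few candidates, and checks only those exactly. Min et al. observed that, at a fixed code length, the exact nearest neighbor appears among roughly $n^l$ candidates with $l$ well below 1. Existing guarantees either make assumptions on the data or settle for an approximate neighbor. We prove such power laws for every database, with indexes that know nothing about the query distribution.

First, $R=\Omega(1/l)$ bits per coordinate and $dn^l$ candidates find the exact neighbor for all but a $2^{-\Omega(lRd)}$ fraction of the queries in any ball that meets the database. Queries therefore need only have entropy. If their density is at most $2^{\Delta d}$ times uniform, then for fixed $l$ and large $\Delta$, $\Theta(\Delta)$ bits per coordinate are necessary and sufficient. Second, suppose an adversarial query is perturbed by Gaussian noise that makes up a fraction $\alpha$ of its squared distance to the database. Then the optimal exponent is exactly $l=1/(1+\alpha(4^R-1))$.

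## 1. Introduction

Similarity search over large collections is limited by memory. The usual remedy has two stages: scan compressed vectors to form a shortlist, then fetch the originals on the shortlist and compare them exactly. The designer needs to know how the length of the shortlist depends on the length of the codes.

Min et al. [15] studied this question for Compact Projection, which stores signs of random projections [7]. Their theorem concerns *approximate* neighbors in normalized, *weakly separable* databases, and they leave unnormalized data open. Their experiments measure something stronger. With 256-bit codes, the number of candidates needed to recover the *exact* neighbor grew like $n^l$, with $l\approx0.4$ for SIFT and $l\approx0.6$ for GIST.

Later work has produced nearly optimal codes for estimating distances [1, 10] and for finding approximate neighbors [11]. These results do not bound the shortlist for the exact neighbor. An error bound says nothing about how many points lie within that error of the winner, and a database may contain clusters and near ties at every scale.

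In this paper we bound the number of near ties. We subtract from each point a cheaply described *anchor* and apply a Compact Projection, or a better quantizer, to the remainder. The anchors can always be chosen so that the database has a strong form of separability. Two inequalities from convex geometry then show that few queries can produce many near ties. This gives a constant number of bits per coordinate for every query distribution with enough entropy, and the exact trade-off for smoothed adversarial queries.

## 2. Problem Statement and Algorithm

The database is any set $X=\{x_1,\dots,x_n\}\subset\mathbb Z^d$ with $\|x_i\|\le2^B$. Write $L=\ln n$. All asymptotics are for $n\to\infty$, with
$$3\log_2(nd)\le B\le n^{o(1)},\qquad B=o(d).$$

**Problem 1 (exact shortlist).** *Encode $X$ in at most $Rnd$ bits. Given only these bits and a query $q\in\mathbb R^d$, output at most $T$ indices, one of which is a nearest neighbor of $q$.*

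We call $R$ the *rate*. As in [15], shared randomness is not charged to the index. Queries may depend on $X$ but not on that randomness. We consider two kinds.

- A query is **$\Delta$-diffuse** if it is supported in some Euclidean ball containing a database point, with density at most $2^{\Delta d}$ times the uniform density on that ball. No independence, smoothness or convexity is assumed.
- A query is **$\alpha$-smoothed**, for $0<\alpha<1$, if $q=q_0+\sigma g$ with $g\sim N(0,I)$, where $q_0$ and $\sigma>0$ are arbitrary subject to
$$\sigma^2d\ge\alpha\left(\operatorname{dist}(q_0,X)^2+\sigma^2d\right).$$

The index is not told the ball, the density, $q_0$ or $\sigma$. Our guarantees therefore extend to arbitrary mixtures of such queries.

**Anchors.** The algorithm has parameters $r\le d$, $b$, and a constant integer $K\ge10$. Put $M=rB^3$, $\tau=1+1/K$ and $\epsilon_j=\tau^j/4$. Let $J=O(B)$ be the least integer with $\epsilon_J\ge2^B$.

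A *frame* is a list of vectors $v_0,\dots,v_r$ whose entries are multiples of $2^{-4B}$ of magnitude at most $2^{2B}$. Its *anchors* are the points
$$v_0+\sum_{t=1}^rp_tv_t,\qquad p\in\mathbb Z^r,\quad\sum_t\log_2(1+|p_t|)\le b.$$

**Quantizers.** A quantizer $Q$ maps the unit sphere to a finite set of unit vectors. It has *distortion* $\kappa$ if a uniform unit vector $u$ satisfies $\langle u,Q(u)\rangle\ge(1+\kappa)^{-1/2}$ with probability at least $1-n^{-2}$.

The sign quantizer $\operatorname{sign}(u)/\sqrt d$ uses $d$ bits and has any fixed distortion $\kappa>\pi/2-1$. Any fixed $\kappa>1/(4^R-1)$ is attained at some rate $R'<R$ by a product quantizer of constant block length. Indeed, Shannon's rate-distortion theorem gives such a code with Gaussian mean squared error below $\kappa/(1+\kappa)$. Apply it to $\sqrt d\,u$ and normalize. In both cases the probability bound follows from concentration on the sphere, since $d/L\to\infty$.

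---

**Algorithm 1: Anchored Projection Generation**

1. Give every point level $J$ and anchor $z_i=0$.
2. **While** some frame has anchors within $\epsilon_{j-1}$ of each of $M$ points of a common level $j\ge1$: store the frame, give those points those anchors, and move them to level $j-1$.
3. Draw a uniformly random orthogonal matrix $O$.
4. **For each** $i$, put $w_i=x_i-z_i$, $c_i=Q(Ow_i/\|w_i\|)$ and $\lambda_i=\|w_i\|^2/\langle Ow_i,c_i\rangle$. Store the level, the frame number, the vector $p$ of the anchor, $c_i$, $\|w_i\|^2$, and $\lambda_i$ to relative precision $1/d$.

---

If $w_i=0$ or the distortion bound fails, we store $\lambda_i=0$.

---

**Algorithm 2: Query Procedure**

1. **For each** point of positive level, estimate $D_i=\|q-x_i\|^2$ by
$$\hat D_i=\|q-z_i\|^2-2\lambda_i\langle O(q-z_i),c_i\rangle+\|w_i\|^2 .$$
2. **For each** point of level 0, recover $x_i$ by rounding $z_i$, and put $\hat D_i=D_i$.
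3. **Return** from each level the $\lfloor T/(J+1)\rfloor$ points with the smallest $\hat D_i$.

---

Algorithm 1 stores at most $nJ/M$ frames of $O(rdB)$ bits each, which is $o(nd)$ bits in total. With Elias coding of $p$, the index takes
$$(\text{bits of }Q)+2b+2r+o(d)\quad\text{bits per point.}\tag{1}$$

## 3. Correctness and Computational Complexity

The estimate $\hat D_i$ is the one used in RaBitQ. Its error has a simple law.

**Lemma 1.** *([10]; see also [20]) Let $e_i=\lambda_iO^{\mathsf T}c_i-w_i$, with $\lambda_i$ unrounded. Conditional on an acute angle $\vartheta$ between $Ow_i$ and $c_i$, the vector $e_i$ is uniform on the sphere of radius $\|w_i\|\tan\vartheta$ in $w_i^\perp$. Moreover, $D_i-\hat D_i=2\langle q-x_i,e_i\rangle$.*

This holds because $e_i\perp w_i$, and the law of $O$ is invariant under orthogonal maps that fix $w_i$.

To compare these errors with the gaps between distances, we use the following property.

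**Definition 1 (Separability).** *A point set is $r$-separable if no affine subspace of dimension at most $r$ passes within distance 1 of $M$ of its points.*

The case $r=0$ is a Euclidean form of the weak separability assumed in [15]. Here the property is produced by the algorithm. For $j\ge1$, let $Y_j$ be the set of points of level $j$, divided by $\epsilon_{j-2}$.

**Lemma 2.** *When Algorithm 1 stops, each $Y_j$ is $0$-separable. Furthermore:*

*(a) If $b\ge3rB$, then $Y_j$ is $r$-separable.*

*(b) If $r=d$, then every probability measure $G$ on $Y_j$ with all masses at most $1/(2M)$ satisfies $\frac12\log_2\det(I+d\operatorname{Cov}G)>b/2-d$.*

Our first theorem says that hard queries occupy an exponentially small volume, at every location and scale.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $0<l<1$ and $R\ge C/l$, and let $T=dn^l$. For every database, Algorithm 1 with the sign quantizer gives an index of rate $R$ such that, in every ball containing a database point, Algorithm 2 succeeds with probability $1-o(1)$ on each query outside a set of relative volume*
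$$2^{-lRd/C}.$$
*In particular, rate $C(\Delta+1)/l$ suffices for all $\Delta$-diffuse queries.*

For smoothed queries we obtain the exact exponent. Define
$$l^*(R,\alpha)=\frac1{1+\alpha(4^R-1)} .$$

**Theorem 2.** *Fix $R,\eta>0$ and assume $(B\log n)^2=o(d)$. For every database, Algorithm 1 gives an index of rate $R$ with the following property. For each fixed $\alpha$, Algorithm 2 with $T=n^{l^*(R,\alpha)+\eta}$ succeeds with probability $1-o(1)$ on every $\alpha$-smoothed query.*

*With the sign quantizer, the rate is $1+o(1)$ and $l^*$ is replaced by $\kappa/(\kappa+\alpha)$, where $\kappa=\pi/2-1$.*

Lemma 2 and both theorems are proved in the appendix. Section 5 gives the lower bounds.

Algorithm 2 runs in polynomial time. Step 2 of Algorithm 1 is an exhaustive search, but sample queries can replace it.

**Corollary 1.** *Let queries come from any mixture of $\alpha$-smoothed queries with a common, known $\sigma$. An index that meets Theorem 2 for this mixture can be built from $O(n)$ sample queries, using polynomially many arithmetic operations and eigendecompositions.*

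*Proof.* The proof of Theorem 2 uses separability only to exclude two events at each level. One is that $M$ points lie within $\epsilon_{j-2}$ of $q$. The other is the event $\mathcal W$ of Lemma 5. Both can be tested given $q$ and $\sigma$. Each supplies an affine subspace, which the proof of Lemma 2 turns into a frame for Step 2.

Perform such steps until $\lceil BL^3\rceil$ consecutive samples trigger none. There are at most $nJ/M$ steps, so $O(n)$ samples are used. A state with trigger probability above $1/(BL)$ survives with probability at most $e^{-L^2}$. With high probability, the two events therefore add only $O(J/(BL))=o(1)$ to the failure bounds of Lemmas 3 and 5, averaged over the mixture. □

## 4. Comparison with Previous Results

**Approximate neighbors.** Indyk and Wagner [11] find a $(1+\varepsilon)$-approximate neighbor from $O(\varepsilon^{-2}\log n\log(1/\varepsilon))$ bits per point when $B=O(\log n)$. This identifies the exact neighbor only if $\varepsilon$ is below the query's margin. We assume no margin.

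**Quantization.** Coding residuals from centroids, with local transforms, is established practice [13, 14]. The guarantees of [1, 10] concern individual inner products. Xiao and Cao [21] bound the probability of a wrong comparison in terms of the distribution of margins. Tepper et al. [18] predict recall from sampled scores. These analyses take the frequency of near ties as an input, whereas we bound it for all databases.

**Identification from compressed data.** Sharp storage bounds are known for random databases [12, 19]. Our databases are arbitrary, and the query distribution is chosen after the database. Removing dense clusters to make worst-case data resemble random data is an idea from data-dependent hashing [2]. We remove neighborhoods of subspaces and thin ellipsoids.

**Smoothed analysis.** Our second query model follows Spielman and Teng [17]. The winner-gap method [4] certifies an inverse-polynomial margin, which calls for logarithmically many bits per coordinate. A constant rate requires counting the competitors at much larger gaps.

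**Near-maximizers of Gaussian processes.** Earlier results give many near-maximizers [8], bound their diameter [16], or bound their number under conditions on the covariance matrix [22]. Lemma 5 shows that separability alone limits their number, to leading exponential order, to that of independent Gaussians. It allows arbitrary means and $n\gg d$.

## 5. Hard Databases

Two random families show that the upper bounds cannot be substantially improved. The lower bounds apply to every solution of Problem 1, including those that encode all points jointly.

**Theorem 3.** *(a) Fix $l<1$ and $\Delta\ge16$. For large $n$, any scheme with $T\le n^l$ that succeeds with probability $1/2$ for all databases and all $\Delta$-diffuse queries has rate at least $(1-l)\Delta/200$.*

*(b) Fix $R$, $\alpha$ and $0<l<l^*(R,\alpha)$. There are $\delta,C'>0$ such that, for $d=n^{C'}$ and large $n$, no scheme of rate $R$ with $T\le n^l$ succeeds with probability $1-\delta$ for all databases and all $\alpha$-smoothed queries.*

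Thus, for fixed $l$, large $\Delta$ and $d=n^{o(1)}$, diffuse queries require rate $\Theta(\Delta)$. For smoothed queries, the best rate that holds in all dimensions covered by Theorem 2 is exactly
$$R=\frac12\log_2\left(1+\frac{1-l}{\alpha l}\right).$$

## 6. Discussion

A power-law shortlist at a constant rate requires neither separable nor normalized data. Enough entropy in the query is sufficient.

Several questions remain. The results are asymptotic, and the constant in Theorem 1 is large. We do not know whether its dependence on $l$ is optimal. Theorem 3(b) uses polynomially large dimension, so a better exponent may be possible when $d\ll n$. We also lack a polynomial-time construction that needs no sample queries.

## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS*, 2017.

[2] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

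[3] S. Artstein-Avidan, B. Klartag, C. Schütt, and E. Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.*, 262, 2012.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35, 2006.

[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[6] U. Caglar, M. Fradelizi, O. Guédon, J. Lehec, C. Schütt, and E. Werner. Functional versions of $L_p$-affine surface area and entropy inequalities. *IMRN*, 2016.

[7] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[8] J. Ding, R. Eldan, and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 43, 2015.

[9] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 176, 2020.

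[10] J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. In *SIGMOD*, 2024.

[11] P. Indyk and T. Wagner. Approximate nearest neighbors in limited space. In *COLT*, 2018.

[12] A. Ingber, T. Courtade, and T. Weissman. Compression for quadratic similarity queries. *IEEE Trans. Inf. Theory*, 61, 2015.

[13] H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *PAMI*, 33, 2011.

[14] Y. Kalantidis and Y. Avrithis. Locally optimized product quantization for approximate nearest neighbor search. In *CVPR*, 2014.

[15] K. Min, L. Yang, J. Wright, L. Wu, X.-S. Hua, and Y. Ma. Compact projection: Simple and efficient near neighbor search with practical memory requirements. In *CVPR*, 2010.

[16] H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

[17] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 51, 2004.

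[18] M. Tepper, T. Teofili, and T. Veasey. Configuring project-then-quantize embedding compression: An exact distortion-rate law and recall prediction. arXiv:2612.17664.

[19] E. Tuncel. Capacity/storage tradeoff in high-dimensional identification systems. *IEEE Trans. Inf. Theory*, 55, 2009.

[20] S. Vargaftik et al. DRIVE: One-bit distributed mean estimation. In *NeurIPS*, 2021.

[21] W. Xiao and X. Cao. When does low-bit quantization preserve the decisions of vector search? arXiv:2609.09854.

[22] Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.

## Appendix: Proofs and Derivations

We use two published inequalities.

**Reverse log-Sobolev inequality** [3, 6]. Let $V$ be convex, and let $e^{-V}$ be a probability density on $\mathbb R^d$ with differential entropy $h$. With the Hessian defined almost everywhere,
$$\tfrac12\mathbb E\ln\det\nabla^2V\le\tfrac d2\ln(2\pi e)-h.\tag{2}$$

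**Brascamp–Lieb inequality** [5]. Let $V$ be smooth with $\nabla^2V\succ0$. A density proportional to $e^{-V}$ on a convex set satisfies
$$\operatorname{Cov}\preceq\mathbb E(\nabla^2V)^{-1}.\tag{3}$$

Let $\nu$ be a standard Gaussian conditioned on a convex set. By (3), all its exponential tilts have covariance at most $I$, so $\nu$ is sub-Gaussian. The variational formula for relative entropy then gives, for every $\nu'$,
$$\|\operatorname{mean}\nu'-\operatorname{mean}\nu\|^2\le2\,\mathrm{KL}(\nu'\|\nu).\tag{4}$$

### Proof of Lemma 2

We work in the original units, with $\epsilon=\epsilon_{j-2}\in[1/8,2^B]$. Rounding a real frame to the grid moves any anchor with all $|p_t|\le2^{2B+4}$ by $o(1)$. Since $\epsilon_{j-1}-\epsilon\ge1/(8K)$, finding such anchors within $\epsilon+o(1)$ of $M$ points contradicts termination.

Suppose an affine subspace of dimension at most $r$ is within $\epsilon$ of $M$ points. Let $v_0$ be the projection of one of them. Let the other $v_t$ be an orthonormal basis of its directions multiplied by $2^{-B}$, padded with zeros. Rounding the coordinates of the projections costs $\sqrt r\,2^{-B}=o(1)$ and gives $|p_t|\le2^{2B+2}$. So $\sum_t\log_2(1+|p_t|)\le3rB$, which proves (a). In dimension zero we have $p=0$, and no condition on $b$ is needed.

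For (b), let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\operatorname{Cov}G$ in the units of $Y_j$. Take $v_0$ to be the mean, and the $v_t$ to be eigenvectors of length $\epsilon/\sqrt d$. Rounding coordinates moves each point by at most $\epsilon/2$ and gives $|p_t|\le2^{2B+4}$. By Jensen's inequality,
$$\mathbb E_G\sum_t\log_2(1+|p_t|)\le\sum_t\log_2\left(\tfrac32+\sqrt{d\mu_t}\right)\le d+\tfrac12\log_2\det(I+d\operatorname{Cov}G).$$
If the right side were at most $b/2$, half the mass of $G$ would meet the budget $b$. That is at least $M$ points, a contradiction. □

### From gaps to shortlists

Fix a nonempty level $j\ge1$, and write $\epsilon=\epsilon_{j-2}$ and $y_i=x_i/\epsilon$. Indices now range over this level. For $q=q_0+\sigma g$, the normalized gaps are
$$u_i=\frac{D_i-\min_{i'}D_{i'}}{2\sigma\epsilon}=\max_{i'}Z_{i'}-Z_i,\qquad Z_i=a_i+\langle g,y_i\rangle,$$
where the $a_i$ do not depend on $g$. For $\beta\ge0$ define
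$$f=\ln\sum_ie^{-\beta u_i}\in[0,L],\qquad G(i)=e^{-\beta u_i-f},\qquad A=\beta^2\operatorname{Cov}_G(y).$$
The largest mass of $G$ is $e^{-f}$. As functions of $g$, each $u_i$ is convex and piecewise affine, and each $-\ln G(i)$ is smooth with Hessian $A$.

**Lemma 3.** *Fix $q$ with a nearest neighbor $x_*$ in this level. Suppose fewer than $M$ points of the level are within $\epsilon$ of $q$. Let $v$ be a constant with $v\ge\tau^5\kappa D_*/(\sigma^2d)$, and let $\beta\le\sqrt{2L}$. With probability $1-o(1)$ over $O$,*
$$\#\{i:\hat D_i\le\hat D_*\}\le M+n^{o(1)}e^{f+v\beta^2/2}.$$

*Proof.* With probability at least $1-1/n$, every point meets the distortion bound. Put $\xi_i=\langle q-x_i,e_i\rangle/(\sigma\epsilon)$. We have $\|w_i\|\le\tau^2\epsilon$. By Lemma 1, conditional on its own distortion bound, $\xi_i$ is sub-Gaussian with variance proxy $\tau^4\kappa D_i/(\sigma^2(d-1))$.

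Rounding $\lambda_i$ changes $\hat D_i$ by $O(\epsilon(\sqrt{D_i}+\epsilon)/d)$. Hence, with probability $1-o(1)$, all $i$ satisfy
$$|\hat D_i-D_i|=O\big(\sqrt{L/d}\big)\,\epsilon\big(\sqrt{D_i}+\epsilon\big).$$
Suppose $D_i>\epsilon^2$ and $\hat D_i\le\hat D_*$. The display gives $D_i\le(1+o(1))D_*$. For points this close, the variance proxy is at most $v$, and the two rounding errors are $o(\sigma\epsilon)$. So $u_i\le\xi_i-\xi_*+1$.

With probability $1-o(1)$ we have $-\xi_*\le L^{1/4}$. By the Chernoff bound, the expected number of these close points that meet the distortion bound and have $\xi_i\ge u_i-L^{1/4}-1$ is at most $e^{\beta(L^{1/4}+1)+v\beta^2/2+f}$. Markov's inequality with a factor $L$ finishes the proof. □

### Proof of Theorem 1

A high moment of $e^f$ is a sum of relatively few log-concave terms. We apply (2) to each term.

**Lemma 4.** *Let $s\ge1$ be an integer. Suppose that $\frac12\ln\det(I+sA)\ge6sL+d$ whenever $e^f\ge2M$. Then $\mathbb Ee^{sf}\le2(2M)^s$ for standard Gaussian $g$.*

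*Proof.* Let $\varphi$ be the Gaussian density and $\mathcal Z=\mathbb Ee^{sf}\ge1$. Give $g$ and $2s$ indices $\mathbf i=(i_1,\dots,i_s,i'_1,\dots,i'_s)$ the joint density
$$\mathcal Z^{-1}\varphi(g)\prod_{t=1}^se^{-\beta u_{i_t}}\,G(i'_t).$$
The marginal density of $g$ is $\varphi e^{sf}/\mathcal Z\le(2\pi)^{-d/2}e^{sL}$. The indices have entropy at most $2sL$. Therefore
$$h(g\mid\mathbf i)\ge\tfrac d2\ln(2\pi)-3sL .$$
Given $\mathbf i$, the density of $g$ is $e^{-V}$ with $V$ convex and $\nabla^2V=I+sA$ almost everywhere. Averaging (2) shows that $\frac12\ln\det(I+sA)$ has mean at most $3sL+d/2$ under the joint law.

This quantity is nonnegative. By Markov's inequality and the hypothesis, the event $e^f<2M$ has probability at least $1/2$ under the joint law. That probability is also at most $(2M)^s/\mathcal Z$. □

To prove the theorem, take $C=3200$, $K=10$, $r=d$, $b=Rd/4$ and $\kappa=1$. By (1), the rate is at most $R$. Set
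$$s=\Big\lfloor\frac b{40L}\Big\rfloor\ge\frac{Rd}{200L},\qquad\beta^2=\frac{lL}{16},$$
so that $s\beta^2\ge d$. When $e^f\ge2M$, Lemma 2(b) gives
$$\tfrac12\ln\det(I+sA)\ge(b/2-d)\ln2\ge0.15\,b+d\ge6sL+d.$$
Lemma 4 and Markov's inequality now yield
$$\mathbb P\big[e^f\ge2Mn^{l/4}\big]\le2e^{-lRd/800}.$$

Let the ball have center $q_0$ and radius $\sigma\sqrt d$. By Stirling's formula, its uniform density is at most $2\sqrt d$ times the density of $q_0+\sigma g$. So $e^f<2Mn^{l/4}$ holds at all positive levels outside a set of relative volume $4J\sqrt d\,e^{-lRd/800}\le2^{-lRd/C}$.

Every query in the ball has $D_*\le4\sigma^2d$, so Lemma 3 applies with $v=8$. Outside the exceptional set, the nearest neighbor has rank at most $dn^{l/2+o(1)}\le\lfloor T/(J+1)\rfloor$ within its level, with probability $1-o(1)$. Level 0 is searched exactly. Finally, if $R\ge C(\Delta+1)/l$, a $\Delta$-diffuse query lands in the exceptional set with probability at most $2^{-d}$. □

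### Proof of Theorem 2

Write $f_k$ and $G_k$ for $f$ and $G$ at $\beta_k=(k/K)\sqrt{2L}$. The *principal subspace* of $G_k$ is the affine subspace through its mean spanned by the top $r$ eigenvectors of its covariance. Let $\mathcal W$ be the event that, for some $1\le k\le K$, this subspace is within distance 1 of $M$ of the $y_i$. For an $r$-separable set, $\mathcal W$ is empty.

**Lemma 5.** *Let $s\ge1$ be an integer, $4sKL\le r<d$ and $KM\le n^{1/K}$. For large $n$, except with probability*
$$16K^2/s+14Kn^{-1/(32K^2)}+4K^2\,\mathbb P[\mathcal W],$$
*we have $f_k\le L\big((1-k/K)^2+4/K\big)$ for all $0\le k\le K$.*

*Proof.* Fix $1\le k\le K$. Let $H$ be the entropy of $G_k$, and let $\Theta=\operatorname{tr}A(I+sA)^{-1}$ at $\beta_k$.

**Step 1: entropy against variance.** Let $\nu$ be the standard Gaussian conditioned on a convex set $P$. Put $W(P)=d-\operatorname{tr}\operatorname{Cov}\nu$, which is nonnegative by (3). We claim that
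$$\mathbb E_\nu[H+\Theta/2]\le L+W(P)/(2s).\tag{5}$$
Draw $g\sim\nu$, and then $s$ independent indices $\mathbf i$ from $G_k$. Given $\mathbf i$, the potential of $g$ on $P$ has Hessian $I+sA$. So (3) gives
$$\mathbb E\operatorname{tr}\operatorname{Cov}(g\mid\mathbf i)\le d-s\,\mathbb E_\nu\Theta.$$
By (4),
$$\mathbb E\|\mathbb E[g\mid\mathbf i]-\mathbb Eg\|^2\le2I(g;\mathbf i)\le2s(L-\mathbb E_\nu H).$$
The two left sides add up to $d-W(P)$, which proves (5).

**Step 2: lower bounds on $H$ and $\Theta$.** We have $f_k=H-\beta_k\mathbb E_{G_k}u$. The Gibbs variational principle gives $f_{k+1}\ge H-\beta_{k+1}\mathbb E_{G_k}u$. Hence $H\ge(k+1)f_k-kf_{k+1}$.

Suppose that $f_k\ge L/K$ and $\mathcal W$ fails. Every mass of $G_k$ is then at most $1/(KM)$. So mass at least $1-1/K$ lies farther than 1 from the principal subspace. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $A$ therefore satisfy $\sum_{t>r}\mu_t\ge(1-1/K)\beta_k^2$. There are two cases.

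- If $\mu_r\le1/(Ks)$, these small eigenvalues give $\Theta\ge(1-2/K)\beta_k^2$.
- Otherwise, the first $r$ eigenvalues give $\Theta\ge r/(2Ks)\ge2L\ge\beta_k^2$.

Let $\chi$ equal 0 below $L/K$, equal 1 above $2L/K$, and be linear in between. Define
$$\Xi=(k+1)f_k-kf_{k+1}+\Big(1-\frac2K\Big)\frac{\beta_k^2}2\chi(f_k)-L .$$
We have shown that $\Xi\le H+\Theta/2-L+L\mathbf 1_{\mathcal W}$. By (5),
$$\mathbb E[\Xi\mid P]\le W(P)/(2s)+L\,\mathbb P[\mathcal W\mid P].\tag{6}$$

**Step 3: from expectation to probability.** We find a convex partition on whose cells $\Xi$ is nearly constant.

Let $\Gamma_i$ be independent standard Gumbel variables. For each fixed $g$, the difference $\max_i(\Gamma_i-\beta u_i)-f$ is standard Gumbel. For $\beta=\beta_k$ and $\beta_{k+1}$, round this maximum to the nearest element of $\{0,\dots,\lceil L\rceil\}$. Let $\mathcal E$ be the larger of the errors of these two integers as estimates of $f_k$ and $f_{k+1}$. Since $\mathbb Ee^{|\Gamma_1|/2}\le\frac32\sqrt\pi$, we can fix the $\Gamma_i$ so that $\mathbb E_ge^{\mathcal E/2}\le7$.

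Label $g$ by the maximizer of $Z_i$, the two Gumbel maximizers, and the two integers. Once the maximizers are fixed, the two maxima are affine in $g$. So the labels define at most $n^3(L+2)^2\le n^4$ convex cells, up to null sets. Let $P$ be the cell containing $g$. The law of total variance and (4) give
$$\mathbb EW(P)=\mathbb E\|\mathbb E[g\mid P]\|^2\le2\ln(n^4)=8L .$$

The function $\Xi$ is $4K$-Lipschitz in $(f_k,f_{k+1})$ for the maximum norm. It is therefore within $4K\mathcal E$ of a function that is constant on cells. With (6),
$$\Xi\le\frac{W(P)}{2s}+L\,\mathbb P[\mathcal W\mid P]+4K\mathcal E+4K\,\mathbb E[\mathcal E\mid P].$$
By Markov's inequality, the first two terms exceed $L/(4K)$ with probabilities at most $16K/s$ and $4K\,\mathbb P[\mathcal W]$. Each of the last two does so with probability at most $7n^{-1/(32K^2)}$, using Jensen's inequality for the final term. A union bound gives $\Xi\le L/K$ for every $k$, except with the stated probability.

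**Step 4: induction.** On this event, each $1\le k\le K$ satisfies either $f_k\le2L/K$ or
$$(k+1)f_k-kf_{k+1}\le L(1-k^2/K^2+3/K).$$
Since $f_{K+1}\le f_K$, we get $f_K\le3L/K$. The lemma follows by downward induction on $k$, using
$$k\Big(1-\frac{k+1}K\Big)^2+1-\frac{k^2}{K^2}=(k+1)\Big(1-\frac kK\Big)^2+\frac k{K^2}.$$
The case $k=0$ is trivial. □

To prove the theorem, take $s=\lceil BL\rceil$, $r=\lceil4sKL\rceil$ and $b=3rB=o(d)$. By (1), the rate is that of $Q$ plus $o(1)$. We have $M=n^{o(1)}$, and $\mathcal W$ is empty by Lemma 2(a). So the conclusion of Lemma 5 holds at all $J=O(B)$ positive levels with probability $1-o(1)$.

Apply Chebyshev's inequality to the squared distance from $q$ to a nearest neighbor of $q_0$. It gives $D_*\le\tau\sigma^2d/\alpha$ with probability $1-o(1)$. Use Lemma 3 with $v=\tau^6\kappa/\alpha$ and $\beta=\beta_k$, where $k=\lfloor K/(1+v)\rfloor$. The rank of the nearest neighbor within its level has exponent at most
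$$\Big(1-\frac kK\Big)^2+v\frac{k^2}{K^2}+\frac4K+o(1)\le\frac v{1+v}+\frac6K+o(1)\le\frac\kappa{\kappa+\alpha}+O(1/K).$$
The implied constant is absolute. Take $K$ large, and take $\kappa$ within a factor $\tau$ of $1/(4^R-1)$, or of $\pi/2-1$ for the sign quantizer. Neither choice depends on $\alpha$. □

### Proof of Theorem 3

Let $\mathsf m$ denote the stored bits. Information is measured in bits and is conditioned on the shared randomness throughout.

We describe databases with real coordinates. To obtain integers, scale everything by $d^2$ and round the database. In the original units, this changes the squared distances to our queries by $O(1/d)$. With probability $1-o(1)$, that is below the winning margin in both constructions.

**Part (a).** Let $m=\lfloor2^{\Delta/4}\rfloor\ge16$ and $h=\lceil8L/\ln m\rceil$. Each point consists of $\lfloor d/2\rfloor$ planar blocks. The blocks are independent uniform vertices of a regular $m$-gon on the unit circle.

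Choose a uniform index $i$ and a uniform set $S$ of $h$ blocks. Let $y$ agree with $x_i$ on $S$ and vanish elsewhere. The query is
$$q=m^3\sqrt{d/h}\;y+w,$$
with $w$ uniform in the ball of radius $\sqrt d$. The ball of radius $(m^3+1)\sqrt d\le2^\Delta\sqrt d$ about the origin contains the query and the database. So the query is $\Delta$-diffuse.

Another point $x_j$ agrees with $x_i$ on at least half of $S$ with probability at most $2^hm^{-h/2}\le n^{-2}$. Each disagreement lowers its inner product with $y$ by at least $1-\cos(2\pi/m)\ge8/m^2$. The vector $w$ is sub-Gaussian with variance proxy 1. Hence, with probability $1-o(1)$, all $j\ne i$ satisfy
$$\langle q,x_i-x_j\rangle\ge4m\sqrt{dh}-2\sqrt{2dL}\ge\sqrt d .$$
All norms are equal, so $x_i$ is the nearest neighbor.

The values of the selected blocks are independent of $(i,S)$. Each block of the database is selected with probability $h/(n\lfloor d/2\rfloor)$. Fano's inequality for lists and Shearer's inequality therefore give
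$$\big(\tfrac12-o(1)\big)\log_2\frac nT-1\le I(i;q\mid\mathsf m)\le I(\mathsf m;y\mid i,S)\le(2+o(1))hR .$$
Thus $R\ge(1-l-o(1))\log_2m/32$. Since $\log_2m\ge\Delta/5$, part (a) follows. □

**Part (b).** Choose $\rho^2\in(1,1/\alpha)$ and $R'>R$ such that $l'=l^*(R',\rho^{-2})$ still exceeds $l$. For $\|x\|\le1$, let
$$P_{x,a}=N\big(ax,\ \rho^2I-(\rho^2-1)xx^{\mathsf T}\big).$$
Put $a_0=2\rho\sqrt L$, and let $t=(1+o(1))\sqrt{2L}$. We first show that a single test can serve only a small set of points. The tilt used in the proof is a form of the pure-state decompositions of mean-field theory; compare [9].

**Lemma 6.** *In dimension $d'\ge n^{C''}$, with $C''$ a large constant, let $\phi:\mathbb R^{d'}\to[0,1]$ be any test. The set $\mathcal A$ of unit vectors $x$ with*
$$P_{x,a_0+t}\,\phi\ge1/L,\qquad P_{x,a_0}\,\phi\le L^2n^{l-1}$$
*has uniform measure at most $2^{-R'd'}$.*

*Proof.* Suppose otherwise, and put $\theta=1/\sqrt{d'}$. Choose $w$ to maximize $\ln\mathbb E_{x\in\mathcal A}e^{\langle w,x\rangle}-\theta\|w\|^2/2$. Let $\pi$ be the uniform measure on $\mathcal A$ tilted by $e^{\langle w,x\rangle}$. The optimality conditions say that $\pi$ has mean $\bar x=\theta w$ and covariance at most $\theta I$.

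In particular $\|w\|\le1/\theta$, so $\pi$ has density at most $2^{R'd'}e^{2/\theta}$ on the sphere. By Chebyshev's inequality, half of $\pi$ lies in a cap $\{\langle x,e\rangle\ge\|\bar x\|-\sqrt{2\theta}\}$ with $\|e\|=1$. A cap with threshold $c\ge0$ has measure at most $(1-c^2)^{(d'-1)/2}$. Hence
$$\omega:=\|\bar x\|^2\le1-4^{-R'}+o(1).$$

Fix $a\in\{a_0,a_0+t\}$. Let $p_x$ be the density of $P_{x,a}$ relative to $N(0,\rho^2I)$. Let $F$ be the density of $N(a,1)$ relative to $N(0,\rho^2)$, with orthonormal Hermite coefficients $F_k$. By Mehler's formula, in $L^2(N(0,\rho^2I))$,
$$\langle p_x,p_{x'}\rangle=\psi(\langle x,x'\rangle),\qquad\psi(c)=\sum_kF_k^2c^k .$$
On $[-1,1]$, the Lipschitz constant of $\psi$ is at most
$$\sum_kkF_k^2=\rho^2\,\mathbb E(F')^2=O\big((1+a^2)e^{a^2}\big)=n^{O(1)}.$$
For independent $x,x'\sim\pi$, we have $\mathbb E|\langle x,x'\rangle-\omega|\le2\sqrt\theta$ and $\mathbb E|\langle x,\bar x\rangle-\omega|\le\sqrt\theta$. For large $C''$, it follows that
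$$\|\mathbb E_\pi p_x-p_{\bar x}\|^2\le4\sqrt\theta\,n^{O(1)}\le n^{-2}.$$

So $P_{\bar x,a_0+t}\,\phi\ge1/(2L)$ and $P_{\bar x,a_0}\,\phi\le2L^2n^{l-1}$. These two Gaussians have the same covariance, and their squared Mahalanobis distance is
$$\frac{t^2\omega}{\rho^2-(\rho^2-1)\omega}\le2L(1-l'+o(1)).$$
The Neyman–Pearson lemma forces $P_{\bar x,a_0}\,\phi\ge n^{l'-1-o(1)}$, a contradiction. □

Take an integer $C'\ge\max(C''+1,3)$. Let $x_1,\dots,x_n$ be uniformly random orthonormal vectors, and reveal them in a uniformly random order. By the chain rule, there is a position $N\ge n/L$ at which the revealed point $x_i$ satisfies
$$I(x_i;\mathsf m\mid V)\le Rd/(1-1/L).\tag{7}$$
Here $V$ consists of the order, the first $N-1$ points and the shared randomness. Let $S$ be the set of the first $N$ indices. Given $V$, the point $x_i$ is uniform on the unit sphere of $E=\{x_j:j\in S\setminus\{i\}\}^\perp$, which has dimension $d'=d-N+1$.

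Let $\Pi$ project onto $\{x_j:j\in S\}^\perp$. For independent standard Gaussians $g'$ and $g$, put
$$q=q_0+g,\qquad q_0=a_0\sum_{j\in S}x_j+\sqrt{\rho^2-1}\;\Pi g'.$$
With probability $1-o(1)$ we have $\|q_0\|^2=(\rho^2-1+o(1))d$, so the query is $\alpha$-smoothed. Also with probability $1-o(1)$, every $j\notin S$ has $\langle q,x_j\rangle<a_0$. For $j\in S$ we have $\langle q,x_j\rangle=a_0+\zeta_j$, where the $\zeta_j$ are independent standard Gaussians.

Choose $t$ with $\mathbb P[\zeta_j\ge t]=1/(4N)$. Let $\mathcal U_j$ be the event that $j$ is the only index in $S$ with $\zeta_j\ge t$. These events are disjoint, and each has probability at least $3/(16N)$ given $(X,V)$. Outside the exceptions above, $x_j$ is the nearest neighbor on $\mathcal U_j$.

Suppose the scheme fails with probability at most $\delta$. Given $X$, $S$, the query and the output, the index $i$ is uniform on $S$. Therefore
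$$\mathbb P[\mathcal U_i,\ i\text{ not listed}]\le2\delta/N,\qquad\mathbb P[i\text{ listed}]\le T/N .$$
By Markov's inequality, with probability at least $1-17\delta$ over $(X,V)$,
$$\mathbb P[\zeta_i\ge t,\ i\text{ listed}\mid X,V]\ge\frac1{16N},\qquad\mathbb P[i\text{ listed}\mid X,V]\le\frac T{\delta N}\le L^2n^{l-1}.\tag{8}$$

Given $(X,V)$, the component of $q$ in $E$ has law $P_{x_i,a_0}$. The remaining component is independent of it, with a law determined by $V$. Averaging over that remaining component turns "$i$ is listed" into a test $\phi$ on $E$ that depends only on $(V,\mathsf m)$.

Shifting the mean of $\zeta_i$ by $t$ multiplies its density by at least $e^{t^2/2}$ on $\{\zeta_i\ge t\}$. The Gaussian tail estimate gives $e^{t^2/2}\ge4N/(3t)$. So (8) implies $P_{x_i,a_0+t}\,\phi\ge1/(12t)\ge1/L$.

By Lemma 6, with probability at least $1-17\delta$, the point $x_i$ lies in a set of measure at most $2^{-R'd'}$ determined by $(V,\mathsf m)$. Data processing gives
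$$I(x_i;\mathsf m\mid V)\ge(1-17\delta)R'd'-1 .$$
Since $R'>R$ and $d'=(1-o(1))d$, this contradicts (7) for small $\delta$. □
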